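\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\D}{\mathcal D}
\newcommand{\Lo}{{\mathcal L_1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Greedy Criterion in Pure Greedy Learning:\\
The Optimal Rate Without Orthogonal Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pure greedy learning (PGL), or matching pursuit, fits one atom to the residual
at each step. When the atom is chosen by steepest descent, the worst-case
error on the symmetric convex hull of a dictionary decays like
$k^{-0.182\ldots}$, against $k^{-1/2}$ for orthogonal greedy learning (OGL).
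We prove that the greedy criterion alone causes this loss. For every finite
dictionary and every target in its symmetric convex hull, the atoms can be
ordered so that selecting the first one above a threshold gives an error of at
most $Ck^{-1/2}$ for all $k$, with $C$ absolute. In a bad order, thresholding
can stop at error $1/3$, however small the threshold. If the dictionary may be
reordered between phases, the pure iteration satisfies, for an arbitrary
target and up to a constant, the full oracle inequality known for OGL. These
orders depend on the target. We also give a criterion that needs no prepared
order and loses only a logarithmic factor. Both schemes attain the standard
learning rate of OGL.
\end{abstract}

\begin{IEEEkeywords}
Supervised learning, matching pursuit, greedy criterion, thresholding,
convergence rate, generalization capability.
\end{IEEEkeywords}

\section{Introduction}

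\IEEEPARstart{G}{reedy} learning builds an estimator from a dictionary one
atom at a time. A \emph{greedy criterion} decides which atom comes next, and an
\emph{iterative format} decides how the estimator is then updated. The simplest
format is the pure one, which adds the multiple of the new atom that best fits
the residual and changes nothing else. It underlies matching pursuit \cite{MZ}
and least squares boosting \cite{Friedman}. The orthogonal format refits all
the selected atoms at every step.

Under the usual criterion, steepest gradient descent (SGD), the two formats
behave very differently. On the symmetric convex hull of the dictionary, the
orthogonal format has the optimal error $k^{-1/2}$ after $k$ steps \cite{DT}.
Livshitz and Temlyakov \cite{LT} showed that the pure format does not.
Sil'nichenko \cite{Sil} proved the upper bound $Ck^{-\alpha}$ with
$\alpha\approx0.182$, and Klusowski and Siegel \cite{KS} proved that no larger
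exponent is possible.

\subsection{Motivations}

Xu, Lin, Zeng, Liu and Xu \cite{Xu} proposed studying the greedy criterion as
an element of a learning scheme in its own right. Building on Temlyakov's
algorithms with thresholds \cite{Tem}, they scan the dictionary and accept the
first atom whose cosine with the residual exceeds $\delta$. They showed that
this criterion loses almost nothing in OGL. They also noted that the existing
approximation theory favors SGD over the other criteria, and regarded slow
convergence as the limitation of PGL. This suggests a sharper test of whether
the criterion matters:
\begin{quote}
Is PGL slow because of its format, or because of its criterion?
\end{quote}

The remedies that we know of alter the update. The rate $k^{-1/2}$ is recovered
by projection, by relaxation \cite{DT,BCDD} and by rescaling \cite{Petrova}.
Shrinking the steps gives exponents approaching $0.305$ (see \cite{KS}). The
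closest result is Livshits's recursive greedy algorithm \cite{Liv}, which adds
special correction steps on earlier atoms and reaches $k^{-1/2}$ up to a
logarithmic factor. Bounds of order $k^{-1/2}$ for matching pursuit also appear
in optimization \cite{Loc,GSH}. Their constant is the atomic radius of a whole
level set, which the atomic norm of the target does not control.

The question is not settled even by complete freedom in choosing the atoms. A
pure step projects the residual onto a hyperplane, so its length is forced. A
good $k$-term approximation therefore cannot simply be entered term by term,
and an earlier term cannot be cancelled at will.

\subsection{Our contributions}

$\bullet$ We prove that the pure format attains the optimal rate $Ck^{-1/2}$,
with no logarithm and no dependence on the size or coherence of the dictionary
(Theorem~\ref{T1}). The criterion is the ``first active atom'' rule of
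\cite{Xu}, with a decreasing threshold and a suitable order. In the worst case,
SGD is thus inferior to this criterion by a power of $k$.

$\bullet$ We show that the order is essential. With the fixed threshold
$\delta$ of \cite{Xu}, a good order gives error $O(\delta)$ without any
projection. A bad order gives error $1/3$, even when the target is an atom
(Proposition~\ref{P1}).

$\bullet$ For an arbitrary target, we construct one sequence of pure steps that
satisfies the oracle inequality of Barron, Cohen, Dahmen and DeVore
\cite{BCDD}, with another constant, for all $k$ and all comparison functions
(Theorem~\ref{T2}).

$\bullet$ These constructions use a good representation of the target to
prepare the order. We complement them with a criterion that uses only the
current correlations and coefficients and loses a logarithmic factor
(Theorem~\ref{T3}). Both kinds of criterion give the learning rate of OGL
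(Theorem~\ref{T4}).

\subsection{Organization}

Section II fixes the notation. Section III states the results on ordered
dictionaries. Section IV treats the criterion that needs no prepared order, and
the learning rates. Section V concludes, and the Appendix contains all the
proofs.

\section{Preliminaries}

\subsection{Statistical learning theory}

Let $\mathbf z=(x_i,y_i)_{i=1}^m$ be independent samples from a distribution
$\rho$ on $X\times[-M,M]$, with regression function $f_\rho$. Write
\[
\mathcal E(f)=\int(f(x)-y)^2\,d\rho,\qquad
\mathcal E_{\mathbf z}(f)=\|y-f\|_m^2=\frac1m\sum_{i=1}^m(y_i-f(x_i))^2 .
\]
Then $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$, where
$\|\cdot\|_\rho$ is the $L^2$ norm for the marginal of $\rho$ on $X$.
Truncation to $[-M,M]$ is denoted by $\pi_M$.

\subsection{Greedy learning}

Let $\D_n$ be a set of $n$ unit vectors in a real Hilbert space $H$. For
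$h\in\spn\D_n$, put
\[
\|h\|_\Lo=\inf\Big\{\sum_g|a_g| : h=\sum_{g\in\D_n}a_gg\Big\}.
\]
Given a target $f\in H$ and atoms $g_1,g_2,\dots$, with repetitions allowed,
the \emph{pure format} starts from $f_0=0$, $r_0=f$ and sets
\begin{equation}\label{pure}
c_k=\ip{r_{k-1}}{g_k},\qquad f_k=f_{k-1}+c_kg_k,\qquad r_k=f-f_k .
\end{equation}
Thus $\|r_k\|^2=\|r_{k-1}\|^2-c_k^2$. The SGD criterion maximizes $|c_k|$.

In the orthogonal format, $f_k$ is the projection of $f$ onto
$\spn\{g_1,\dots,g_k\}$. With SGD it satisfies \cite[Theorem 2.3]{BCDD}
\begin{equation}\label{oga}
\|r_k\|^2\le\|f-h\|^2+4\|h\|_\Lo^2/k
\qquad\text{for all }k\ge1,\ h\in\spn\D_n .
\end{equation}
The standard learning theory of OGL rests on \eqref{oga}. No criterion or
format improves its order in general: if $f$ is the average of $2k$ orthonormal
atoms, every $k$-term approximation has squared error at least $1/(4k)$.

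\section{Greedy criterion in PGL}

Fix an order of $\D_n$ and positive thresholds $\tau_k$. An atom $g$ is
\emph{active} at step $k$ if
\[
|\ip{r_{k-1}}{g}|>\tau_k .
\]
\emph{Thresholding pure greedy learning} (TPGL) consists of the following
elements.
\begin{itemize}
\item Greedy criterion: scan $\D_n$ from the beginning, and let $g_k$ be the
first active atom.
\item Iterative format: the pure step \eqref{pure}.
\item Termination rule: stop if no atom is active.
\end{itemize}
The choice $\tau_k=\delta\|r_{k-1}\|$ is the $\delta$-greedy threshold of
\cite{Xu}.

In the orthogonal format, the absence of active atoms certifies a small error
in any order. Indeed $\ip{r_k}{f_k}=0$, so that $\|r_k\|^2=\ip{r_k}{f}$, and
hence \cite{Tem,Xu}
\begin{equation}\label{cert}
\|r_k\|\le\|f-h\|+\delta\|h\|_\Lo .
\end{equation}
In the pure format this can fail completely.

\begin{proposition}\label{P1}
For every $0<\delta\le1/2$, there are an ordered finite dictionary and a target
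$f$ belonging to it such that TPGL with $\tau_k=\delta\|r_{k-1}\|$ stops at a
residual of norm $1/3$.
\end{proposition}

Our main theorem says that some order always prevents such a failure.

\begin{theorem}\label{T1}
There is an absolute constant $C_1$ with the following property. Let $f\in H$,
$B>0$ and $h\in\spn\D_n$ with $\|h\|_\Lo\le B$. Write
$E_k=\|r_k\|^2-\|f-h\|^2$. Then $\D_n$ has an order for which both of the
following statements hold.

(a) Run TPGL with $\tau_k=E_{k-1}/(C_1B)$ for as long as $E_{k-1}>0$. Then
every such step finds an active atom, and
\begin{equation}\label{rate}
\|r_k\|^2\le\|f-h\|^2+C_1^2B^2/k .
\end{equation}
Moreover, whenever $E_k>0$,
\begin{equation}\label{l1}
\|h-f_k\|_\Lo\le C_1B\big(1+\|h-f_k\|^2/E_k\big).
\end{equation}

(b) For every $\delta>0$, TPGL with $\tau_k=\delta\|r_{k-1}\|$ can stop only at
a residual $r$ with
\[
\|r\|\le\|f-h\|+C_1\delta B .
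\]
\end{theorem}

For $f=h$ the criterion in (a) is particularly simple: take the first atom with
\[
|\ip{r}{g}|>\|r\|^2/(C_1B).
\]
It gives $\|r_k\|\le C_1Bk^{-1/2}$ for all $k$, and the iterates stay bounded
in $\Lo$. Part (b) says that the projection step can be deleted from the
algorithm of \cite{Xu} at the price of a constant in \eqref{cert}. The proof
gives $C_1=2^{21}$, which we have not tried to optimize.

We describe the order when $f=h$ and $B=1$. We construct sets of atoms
$S_\sigma$, growing as $\sigma$ decreases, such that
\begin{equation}\label{idea}
\operatorname{dist}(h,\spn S_\sigma)\le C\sigma,\qquad
\Big\|\sum_{g\in S_\sigma}v_gg\Big\|\ge\frac\sigma6\sum_{g\in S_\sigma}|v_g|
\quad\text{for all }v .
\end{equation}
Each set approximates the target to accuracy $O(\sigma)$ and is linearly
independent \emph{at that same scale}. Averaging over signs shows that
$|S_\sigma|\le36\sigma^{-2}$, so \eqref{idea} strengthens Maurey's lemma
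\cite{Pisier}, up to constants.

We list the atoms so that every $S_\sigma$ is an initial segment. Suppose that
the iterate lies in $\spn S_\sigma$ and that $\|r\|$ is a large multiple of
$\sigma$. Then \eqref{idea} forces some atom of $S_\sigma$ to be active, so the
first active atom also lies in $S_\sigma$. SGD may instead leave $S_\sigma$ for
a better correlated atom, and so lose the independence.

Theorem~\ref{T1} concerns one comparison function. Reordering the dictionary
between phases handles all of them together.

\begin{theorem}\label{T2}
There is an absolute constant $C_2$ such that, for every $\D_n$ and every
$f\in H$, there are atoms $g_1,g_2,\dots$ for which the pure format
\eqref{pure} satisfies
\begin{equation}\label{oracle}
\|r_k\|^2\le\|f-h\|^2+C_2\|h\|_\Lo^2/k
\qquad\text{for all }k\ge1,\ h\in\spn\D_n .
\end{equation}
\end{theorem}

Thus the pure format supports the same inequality \eqref{oga} as the orthogonal
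one. Since the constants do not depend on $n$, the results extend to infinite
dictionaries as follows.

\begin{corollary}\label{Cor}
Let $\D$ be any set of unit vectors. If $f$ lies in its closed symmetric convex
hull, then for every $K$ there are atoms for which \eqref{pure} gives
$\|r_k\|^2\le(C_1^2+1)/k$ for all $1\le k\le K$. If $\D$ is compact, then
Theorem~\ref{T2} holds with $\D$ in place of $\D_n$.
\end{corollary}

\section{Thresholding pure greedy learning in an arbitrary order}

The order in Theorem~\ref{T1} is computed from $f$ and a representation of $h$.
The next criterion needs no such preparation. It applies lower thresholds to
the atoms already in use. The idea of revisiting such atoms comes from
recursive and blended greedy methods \cite{Liv,CP}. Here every step must still
be the exact step \eqref{pure}, even when it carries a coefficient past zero.

\medskip
\noindent\textbf{Algorithm 1 (TPGL with three thresholds).}

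\emph{Step 1 (Initialization).} Choose $\lambda_0\ge\|f\|$ with $\lambda_0>0$,
and a number $J$ of stages. Put $\lambda_j=2^{-j}\lambda_0$, $j=1$, $r=f$, and
$\xi_g=0$ for all $g\in\D_n$.

\emph{Step 2 (Greedy criterion).} With $c_g=\ip rg$, call $g$ active if
\begin{itemize}
\item[(i)] $|c_g|>\lambda_j$, or
\item[(ii)] $\xi_g\ne0$ and $|c_g|>\lambda_j/8$, or
\item[(iii)] $\xi_gc_g<0$ and $\lambda_j/(128j)<|c_g|\le|\xi_g|$.
\end{itemize}

\emph{Step 3 (Pure step).} If there are active atoms, take any one of them. Set
$\xi_g\leftarrow\xi_g+c_g$ and $r\leftarrow r-c_gg$, and return to Step 2.

\emph{Step 4 (Termination rule).} If $j=J$, output $\sum_g\xi_gg$. Otherwise
increase $j$ by one and return to Step 2.
\medskip

\begin{theorem}\label{T3}
Let $r$ be the final residual of Algorithm 1. There is a number $K\ge0$ such
that the algorithm uses at most $K$ distinct atoms, makes at most $(128J)^2K$
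steps, and satisfies
\[
\|r\|^2+\lambda_J^2K\le\|f-h\|^2+12\lambda_J\|h\|_\Lo
\qquad\text{for all }h\in\spn\D_n .
\]
\end{theorem}

For instance, let $\|f\|_\Lo\le1$, $\lambda_0=1$ and
$\lambda_J\asymp\varepsilon^2$. Then error $\varepsilon$ is reached with
$O(\varepsilon^{-2})$ atoms in $O(\varepsilon^{-2}\log^2(1/\varepsilon))$
steps. With SGD, the worst-case number of steps is about $\varepsilon^{-5.5}$.

We now turn to learning. Let $m,n\ge2$, and let $\D_n$ consist of functions
bounded by $1$. We work with the target $y$ and the empirical inner product.
Atoms that vanish on the sample are discarded and the others are normalized,
which does not increase $\Lo$ norms. Put
\[
\lambda=M\sqrt{\kappa\log(mn)/m},
\]
where $\kappa$ is the absolute constant in \eqref{dev} below. Let
$f_{\mathbf z}$ be either of the following estimators.
\begin{itemize}
\item The iterate $f_K$ of Theorem~\ref{T2}, where $K$ minimizes
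$\|r_k\|_m^2+\lambda^2k$ over $k\ge0$, as in \cite{BCDD}.
\item The output of Algorithm 1 with $\lambda_0=2^J\lambda$, where $J\ge1$ is
the least integer with $2^J\lambda\ge M$. Here $K$ is the number in
Theorem~\ref{T3}.
\end{itemize}

\begin{theorem}\label{T4}
For both estimators and every $h\in\spn\D_n$,
\[
\mathbb E\big[\mathcal E(\pi_Mf_{\mathbf z})-\mathcal E(f_\rho)\big]
+\lambda^2\,\mathbb EK
\le2\|h-f_\rho\|_\rho^2+C\lambda\|h\|_\Lo+4\lambda^2,
\]
where $C$ is an absolute constant.
\end{theorem}

The assumption of \cite{BCDD,Xu} provides an $h$ with $\|h\|_\Lo\le\mathcal B$
and $\|h-f_\rho\|_\rho\le\mathcal Bn^{-r}$. If $n\ge m^{1/(4r)}$ and $n$ is
polynomial in $m$, the learning rate is $O((\log m/m)^{1/2})$, as proved for
OGL in \cite{BCDD}. The expected number of steps is $O((m/\log m)^{1/2})$ for
the first estimator, and $O(m^{1/2}\log^{3/2}m)$ for the second.

\section{Conclusion and further discussions}

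The pure format is as capable as the orthogonal format in the sense of
\eqref{oga}, and the exponent $0.182$ of matching pursuit belongs to the SGD
criterion. Selecting the first active atom was proposed in \cite{Xu} to shorten
the search. In a suitable order it also keeps the selected atoms well
conditioned, and this can replace the projection.

Theorems~\ref{T1} and \ref{T2} determine what a criterion can achieve. They do
not give a faster solver, since their orders are computed from fitted
comparison functions and their constants are large. Algorithm 1 avoids this
preparation. We do not know whether its logarithmic loss can be removed by a
criterion that uses only the current correlations and coefficients.

\appendices
\section{Proofs}

The main task is to construct the sets in \eqref{idea}. We go from fine scales
to coarse ones, deleting atoms by moving along approximate linear dependences.
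Such moves are familiar from Carath\'eodory's theorem and from discrepancy
theory \cite{Larsen}. Restricted invertibility \cite{BT} also selects well
conditioned subsets, but it does not preserve a prescribed convex combination.
We use an entropy to bound the total error of the moves independently of their
number.

Let $u_1,\dots,u_N\in H$ be linearly independent. Put $Av=\sum_iv_iu_i$ and
\[
P=\Big\{a\in\mathbb R^N: a\ge0,\ \sum_ia_i\le1\Big\}.
\]
Call $v$ \emph{balanced} if $\sum_iv_i=0$. Given a Hilbert norm $|\cdot|$ on
the span of the $u_i$, call $S\subset\{1,\dots,N\}$
\begin{itemize}
\item \emph{regular} if there are weights $w_i>0$, $i\in S$, with
$\sum w_i\le1$, such that $\sum v_i^2/w_i\le|Av|^2$ for all balanced $v$
supported in $S$;
\item \emph{stable} if $\|v\|_1\le6|Av|$ for all $v$ supported in $S$.
\end{itemize}
Both properties pass to subsets and hold for the empty set. By the
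Cauchy--Schwarz inequality, a regular set satisfies
\begin{equation}\label{bal}
\|v\|_1\le|Av|\qquad\text{for balanced }v\text{ supported in }S .
\end{equation}

\begin{lemma}\label{L1}
Let $|\cdot|$ and $|\cdot|_*$ be Hilbert norms with $|\cdot|\le4|\cdot|_*$. Let
$a\in P$ have a support that is regular for $|\cdot|$. Then there is $b\in P$
such that $\supp b\subset\supp a$, $\supp b$ is regular for $|\cdot|_*$, and
$|A(b-a)|_*\le14$.
\end{lemma}

\begin{proof}
Let $S=\supp a$, with weights $w$, and assume that $s=|S|\ge1$. For $i\in S$
put $p_i=(a_i+w_i+1/s)/3$, so that $\sum p_i\le1$. Consider vectors $b\ge0$
supported in $S$ such that $b-a$ is balanced. For such $b$ define
\[
t=|A(b-a)|_*,\qquad
\Psi(b)=\sum_{i\in S}(b_i+p_i)\log\Big(1+\frac{b_i}{p_i}\Big),\qquad
F(b)=t^2-10\Psi(b).
\]
Since $p\ge a/3$ and $p\ge w/3$, regularity gives
\[
\Big(\sum\frac{b_i^2}{p_i}\Big)^{1/2}
\le\Big(\sum\frac{a_i^2}{p_i}\Big)^{1/2}
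+\Big(\sum\frac{(b_i-a_i)^2}{p_i}\Big)^{1/2}\le\sqrt3\,(1+4t).
\]
The numbers $(b_i+p_i)/2$ have sum at most $1$. Apply Jensen's inequality with
these weights, giving the remaining weight to the value $\log1$. This yields
\[
\Psi(b)\le2\log\Big(1+\frac12\sum b_i+\frac12\sum\frac{b_i^2}{p_i}\Big)
\le2\log\big(3(1+4t)^2\big).
\]
Hence $F(b)\ge t^2-20\log(3(1+4t)^2)$. The right side is bounded below by an
absolute constant, and it is positive for $t\ge14$. Also $F(a)\le0$. It
therefore suffices to reach a regular support from $b=a$ without increasing
$F$.

Suppose that the weights $(b_i+p_i)/2$ do not witness the regularity of
$\supp b$ for $|\cdot|_*$. Then some balanced $v$ supported in $\supp b$
satisfies
\[
\sum\frac{v_i^2}{b_i+p_i}=1,\qquad|Av|_*^2<2 .
\]
Choose its sign so that $\epsilon\mapsto F(b+\epsilon v)$ has a nonpositive
derivative at $0$. Let $\epsilon_0=(3s)^{-1/2}$. Since
$b_i+p_i\ge\epsilon_0^2$, we have
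$\epsilon_0|v_i|\le\epsilon_0\sqrt{b_i+p_i}\le b_i+p_i$. So, as long as
$0\le\epsilon\le\epsilon_0$ and $b+\epsilon v\ge0$,
\[
\frac{d^2}{d\epsilon^2}F(b+\epsilon v)
=2|Av|_*^2-10\sum\frac{v_i^2}{b_i+p_i+\epsilon v_i}<4-5=-1 .
\]
Move along $v$ until $\epsilon=\epsilon_0$ or a coordinate vanishes. This does
not increase $F$ or enlarge the support. It either shrinks the support or
lowers $F$ by at least $1/(6s)$. The procedure therefore ends after $O(s)$
moves, at a regular support.
\end{proof}

Regularity controls only the balanced vectors. The next lemma deals with the
remaining direction while staying in $P$.

\begin{lemma}\label{L2}
Let $b\in P$ have a support that is regular for $|\cdot|$. Then there is
$b'\in P$ such that $\supp b'\subset\supp b$, $\supp b'$ is stable for
$|\cdot|$, and $|A(b'-b)|\le2$.
\end{lemma}

\begin{proof}
Call $v$ \emph{thin} if it is supported in $\supp b$ and satisfies $\|v\|_1=1$,
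$\sum v_i<0$ and $|Av|<1/5$. We first show that any two thin vectors $v,v'$ are
close. Choose $\theta\in(0,1)$ such that $z=\theta v-(1-\theta)v'$ is balanced.
By \eqref{bal},
\[
|2\theta-1|\le\|z\|_1\le|Az|<1/5 .
\]
Since $v-v'=2z-(2\theta-1)(v+v')$, it follows that
\begin{equation}\label{thin}
\|v-v'\|_1\le4/5 .
\end{equation}

Start from $b'=b$. If $T=\supp b'$ is not empty, let $v^*$ minimize $|Av|$ over
the vectors supported in $T$ with $\sum v_i=-1$. In the inner product of
$|\cdot|$, the vector $Av^*$ is orthogonal to $Az$ for every balanced $z$
supported in $T$. Every $y$ supported in $T$ can be written as $\beta v^*+z$
with such a $z$. If $v^*/\|v^*\|_1$ is not thin, then
\[
\|y\|_1\le5|\beta Av^*|+|Az|\le6|Ay|,
\]
so $T$ is stable and we stop. Otherwise we move $b'$ along this thin vector
until a coordinate vanishes. Such a move stays in $P$ and shrinks the support,
so the procedure ends at a stable support.

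At the end, $b'-b=\sum_ls_lv^{(l)}$ with $s_l>0$ and $v^{(l)}$ thin. Put
$L=\sum s_l$. Comparing each $v^{(l)}$ with $v^{(1)}$ by \eqref{thin} gives
$L/5\le\|b'-b\|_1\le2$. Hence $|A(b'-b)|\le L/5\le2$.
\end{proof}

\begin{lemma}\label{L3}
Let $|\cdot|_j$, $j\in\mathbb Z$, be Hilbert norms with
$2|\cdot|_{j+1}\le|\cdot|_j\le4|\cdot|_{j+1}$, and let $a\in P$. Then there are
$a^{(j)}\in P$, with supports $S_j$, such that for all $j$,
\[
S_{j+1}\subset S_j,\qquad S_j\text{ is stable for }|\cdot|_j,\qquad
|A(a-a^{(j)})|_j\le32 .
\]
\end{lemma}

\begin{proof}
For $j\le0$ we have $|\cdot|_j\ge2^{-j}|\cdot|_0$. Since $A$ is injective,
$\supp a$ is regular and stable for $|\cdot|_j$ whenever $j$ is at most some
$j_0$. Put $a^{(j)}=a$ for these $j$.

For $j\ge j_0$, obtain $a^{(j+1)}$ from $a^{(j)}$ by applying Lemma~\ref{L1}
and then Lemma~\ref{L2}, with $|\cdot|_{j+1}$ as the new norm. Its support is
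regular and stable for that norm. By induction,
\[
|A(a-a^{(j+1)})|_{j+1}\le\tfrac12\cdot32+14+2=32 .\qedhere
\]
\end{proof}

Each level of this construction requires $O(N)$ eigenvalue and least squares
problems of order at most $N$.

\subsection{Proof of Theorem \ref{T1}}

By scaling, assume that $B=1$. Write $h=Aa$ with $a\in P$, where the $u_i$ are
atoms up to sign. We may take them linearly independent: given a dependence,
move along it in a direction that does not increase $\sum a_i$ until a
coefficient vanishes, and repeat.

Put $e=f-h$, and apply Lemma~\ref{L3} to the norms
\[
|u|_j^2=\frac{\|u\|^2}{\sigma^2}+\frac{\ip eu^2}{\sigma^4},\qquad\sigma=2^j .
\]
The second term is what keeps the coefficient of $\|f-h\|^2$ in \eqref{rate}
equal to $1$. Identify each $S_j$ with the corresponding set of atoms. Since
these sets are nested, we can order $\D_n$ so that all of them are initial
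segments.

\begin{lemma}\label{L4}
Let $G\in\spn S_j$, $r=f-G$, $d=h-G$ and $\sigma=2^j$. If
$E:=\|r\|^2-\|e\|^2\ge2^{15}\sigma^2$, then some $g\in S_j$ satisfies
$|\ip rg|\ge\sigma^2/16$, and
\[
\|d\|_\Lo\le5(E+\|d\|^2)/\sigma^2 .
\]
\end{lemma}

\begin{proof}
Since $r=e+d$, we have
\[
\ip ed=\tfrac12(E-\|d\|^2),\qquad
\ip rd=\tfrac12(E+\|d\|^2)=:t\sigma^2,
\]
where $t\ge2^{14}$. Thus $\|d\|^2\le2t\sigma^2$ and $|\ip ed|\le t\sigma^2$,
which give $|d|_j\le t+1$.

Let $z=A(a-a^{(j)})$, so that $|z|_j\le32$. Then $d-z=Aa^{(j)}-G=Av$ for some
$v$ supported in $S_j$. By stability,
\[
\|v\|_1\le6(t+33)\le8t .
\]
On the other hand,
\[
|\ip rz|\le|\ip ez|+\|d\|\,\|z\|\le32\sigma^2(1+\sqrt{2t})\le t\sigma^2/2 .
\]
Therefore
\[
t\sigma^2/2\le\ip r{Av}\le8t\max_{g\in S_j}|\ip rg|,
\]
which is the first assertion. The second follows from
$\|d\|_\Lo\le\|v\|_1+2\le10t$.
\end{proof}

Suppose that
\begin{equation}\label{cond}
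\tau_1\ge\dots\ge\tau_k>0\qquad\text{and}\qquad
E_{i-1}\ge C_1\tau_i\quad(1\le i\le k),
\end{equation}
where $C_1=2^{21}$. Let $j_i$ be the integer with
$16\tau_i<4^{j_i}\le64\tau_i$. The sets $S_{j_i}$ grow with $i$, and
$E_{i-1}\ge2^{15}4^{j_i}$.

If $f_{i-1}\in\spn S_{j_i}$, then Lemma~\ref{L4} provides an atom of $S_{j_i}$
that is active at step $i$. Since $S_{j_i}$ is an initial segment, the first
active atom belongs to it. Hence $f_i\in\spn S_{j_i}$. Starting from $f_0=0$,
we conclude that $f_{k-1}\in\spn S_{j_k}$ and that step $k$ finds an active
atom.

In (a), condition \eqref{cond} holds as long as $E_{k-1}>0$. Consequently
\begin{equation}\label{rec}
E_k\le E_{k-1}-E_{k-1}^2/C_1^2 .
\end{equation}
If $E_k>0$, this implies $1/E_k\ge1/E_{k-1}+1/C_1^2$, and \eqref{rate} follows.
Inequality \eqref{l1} is the second assertion of Lemma~\ref{L4} with $G=f_k$
and $\sigma^2=4^{j_{k+1}}>16E_k/C_1$.

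In (b), suppose that $\|r_{k-1}\|>\|e\|+C_1\delta$. The residual norms
decrease, so for all $i\le k$,
\[
E_{i-1}=(\|r_{i-1}\|-\|e\|)(\|r_{i-1}\|+\|e\|)\ge C_1\delta\|r_{i-1}\| .
\]
Thus \eqref{cond} holds, and TPGL does not stop at $r_{k-1}$.\hfill$\square$

\subsection{Proofs of Theorem \ref{T2} and Corollary \ref{Cor}}

If $f$ is orthogonal to $\D_n$, any atoms will do. Otherwise choose $g_1$ by
SGD, so that $c_1\ne0$ and
\begin{equation}\label{first}
\|f\|^2-\|f-h\|^2\le2\ip fh\le2|c_1|\,\|h\|_\Lo\qquad\text{for all }h .
\end{equation}
If $k\ge1$ and $\|f-h\|<\|r_k\|$, then \eqref{first} gives
$\sum_{i\le k}c_i^2<2|c_1|\,\|h\|_\Lo$. This bounds first $|c_1|$ and then
every $|c_i|$:
\begin{equation}\label{step}
\|f-h\|<\|r_k\|\quad\Longrightarrow\quad|c_i|<2\|h\|_\Lo\quad(i\le k).
\end{equation}

\emph{The phases.} Fix an absolute constant $R>1$ such that
\[
56C_1+2+4C_1\log R\le R-1 .
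\]
For $l\in\mathbb Z$, put $B_l=R^l$. Let $h_l$ minimize $\|f-h\|$ subject to
$\|h\|_\Lo\le B_l$, and put $\phi_l=\|f-h_l\|^2$.

Consider a step $k\ge2$, and write $s=\|r_{k-1}\|^2$. If $s\le\inf_l\phi_l$,
then \eqref{oracle} holds from now on with arbitrary atoms. Otherwise choose
$l=l(k)$ to maximize $(s-\phi_l)/B_l$. The maximum is positive and attained,
because $\phi_l\to\|f\|^2>s$ as $l\to-\infty$ and the ratio tends to $0$ as
$l\to\infty$.

If $l$ is a maximizer for $s$ and $l'$ is one for $s'<s$, then adding the two
optimality inequalities gives $(s-s')(1/B_l-1/B_{l'})\ge0$. Hence $l'\ge l$. A
\emph{phase} is a maximal run of steps with the same $l$.

We claim that the approximant $G_0$ at the start of phase $l$ satisfies
\begin{equation}\label{start}
\|G_0\|_\Lo\le3B_l .
\end{equation}
Given this, we select the atoms of the phase by Theorem~\ref{T1}(a), applied to
$f-G_0$, $h_l-G_0$ and $B=4B_l$. Each step of the phase then satisfies
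\begin{equation}\label{gain}
|c_k|>\frac{\|r_{k-1}\|^2-\phi_l}{4C_1B_l}.
\end{equation}

\emph{Proof of \eqref{start}.} For the first phase it follows from
\eqref{step}. Assume it for phase $l$, and let $G$ be any approximant from
which a step of this phase is taken. Put
\[
E=\|f-G\|^2-\phi_l>0,\qquad\Delta=\phi_l-\phi_{l+1},\qquad
d=h_l-G,\qquad Y=\|d\|_\Lo/B_l .
\]
The choice of $l$ gives $E\ge(E+\Delta)/R\ge\Delta/R$. We show that $Y\le R-1$,
and may assume that $Y>0$.

Suppose first that $E\ge\Delta$. With $\theta=\min\{1/2,(R-1)/Y\}$ we have
$\|h_l-\theta d\|_\Lo\le B_{l+1}$. Hence
\[
\phi_l-E\le\phi_{l+1}\le\|f-h_l+\theta d\|^2
=\phi_l+\theta E-\theta(1-\theta)\|d\|^2 .
\]
It follows that $\|d\|^2/E\le2+2/\theta\le6+2Y/(R-1)$. Now \eqref{l1} gives
\[
Y\le4C_1\Big(7+\frac{2Y}{R-1}\Big).
\]
Since $R-1\ge16C_1$, we obtain $Y\le56C_1$.

Suppose next that $E<\Delta$. Let $G^*$ be the first approximant of the phase
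whose excess over $\phi_l$ is below $\Delta$. Either $G^*=G_0$, or $G^*$ comes
one step after an approximant covered by the previous case. By \eqref{start}
and \eqref{step}, its value of $Y$ is at most $56C_1+2$. By \eqref{gain}, a
step between $G^*$ and $G$ that lowers the excess from $E'$ to $E''$ has length
\[
|c|=\frac{E'-E''}{|c|}\le4C_1B_l\frac{E'-E''}{E'}
\le4C_1B_l\log\frac{E'}{E''}.
\]
These excesses lie in $[\Delta/R,\Delta]$. Summing gives
$Y\le56C_1+2+4C_1\log R\le R-1$.

In both cases $\|G\|_\Lo\le B_{l+1}$. If a phase $l'>l$ follows, the last step
of phase $l$ has length less than $2B_{l'}$, by \eqref{step} with $h=h_{l'}$.
This proves \eqref{start} for $l'$.

\emph{The rate.} The case $h=0$ is trivial. For $h\ne0$, choose $l''$ with
$\|h\|_\Lo\le B_{l''}<R\|h\|_\Lo$, so that $\phi_{l''}\le\|f-h\|^2$. Let
$E_k=\|r_k\|^2-\|f-h\|^2$. If $E_{k-1}>0$, then \eqref{gain} and the choice of
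$l(k)$ give
\[
|c_k|\ge\frac{E_{k-1}}{4C_1R\,\|h\|_\Lo}.
\]
For $k=1$ this follows from \eqref{first}. The argument following \eqref{rec}
now proves \eqref{oracle} with $C_2=(4C_1R)^2$.

\emph{Infinite dictionaries.} For the first part of Corollary~\ref{Cor}, apply
Theorem~\ref{T1}(a) to a finite combination $h$ whose coefficients have
$\ell^1$ norm at most $1$ and which satisfies $\|f-h\|^2\le1/K$. If the excess
becomes nonpositive, continue with arbitrary atoms.

For the second part, apply Theorem~\ref{T2} to increasing finite subsets of
$\D$ with dense union. By a diagonal argument, there is a subsequence along
which the $k$th selected atom converges in $\D$ for every $k$. The residual
$r_k$ is a continuous function of $g_1,\dots,g_k$. So the limiting atoms
satisfy $\|r_k\|^2\le\|f-\sum a_gg\|^2+C_2(\sum|a_g|)^2/k$ for all finite
combinations from the dense union. By continuity, the same holds for all finite
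combinations from $\D$.\hfill$\square$

\subsection{Proof of Proposition \ref{P1}}

Let $K$ be the largest integer for which $c:=\sqrt{8/(9K)}>\delta$. Then
$K\ge2$ and $c\le\sqrt{3/2}\,\delta<4\delta/3$. Take unit vectors
$g_1,\dots,g_K\in\mathbb R^{K+1}$ whose pairwise inner products all equal
$\mu=1/(4(K-1))$. Their Gram matrix is at least $\frac34I$. Hence the equations
\[
\ip r{g_i}=-\mu c(K-i)\qquad(1\le i\le K)
\]
have a solution in their span with squared norm at most
$\frac43K(c/4)^2=2/27$. Add an orthogonal component so that $\|r\|=1/3$.

Put $r_k=r+c\sum_{i>k}g_i$ and $f=r_0$. Then
\[
\ip{r_{k-1}}{g_k}=c,\qquad\ip{r_k}{g_i}=-\mu c(k-i)\quad(i\le k).
\]
So the $r_k$ are the residuals of \eqref{pure}. Moreover,
\[
\|f\|^2=\tfrac19+Kc^2=1,\qquad
\ip rf=\tfrac19-\tfrac12\mu c^2K(K-1)=0 .
\]

Use the ordered dictionary $g_1,\dots,g_K,f$. All the residual norms lie in
$[1/3,1]$. An atom that has been used has correlation at most $c/4<\delta/3$ in
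absolute value, so it stays inactive. The atom $g_k$ is active at step $k$,
since $c>\delta$. Thus TPGL selects $g_1,\dots,g_K$ and reaches $r$, where $f$
is inactive too.\hfill$\square$

\subsection{Proof of Theorem \ref{T3}}

Every stage is finite, since each of its steps lowers $\|r\|^2$ by at least a
fixed positive amount. Let $\Delta_j$ be the decrease of $\|r\|^2$ during stage
$j$. Put $K_j=\sum_{i\le j}\Delta_i/\lambda_i^2$ and $K=K_J$.

The first use of an atom requires (i), so at most $K_j$ atoms are used up to
the end of stage $j$. Every step of stage $j$ has $|c_g|>\lambda_j/(128J)$,
which gives the bound on the number of steps.

Fix $h$, put $B=\|h\|_\Lo$, and let $e_j$ be the value of $\|r\|^2-\|f-h\|^2$
after stage $j$. We prove by induction that
\[
e_j\le4B\lambda_j,\qquad W_j:=e_j+\lambda_j^2K_j\le12B\lambda_j .
\]
Initially $W_0=e_0\le2\ip fh\le2B\lambda_0$. For $j\ge1$, the identity
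$e_j+\Delta_j=e_{j-1}$ gives
\[
W_j=\tfrac34e_{j-1}+\tfrac14W_{j-1}\le6B\lambda_{j-1}=12B\lambda_j .
\]

To bound $e_j$, we may assume that it is positive. Then
$\lambda_j^2K_j\le12B\lambda_j$, and $\Delta_i\le e_{i-1}\le8B\lambda_i$ for
$i\le j$. A step satisfying (iii) does not increase $\|\xi\|_1$. Any other step
of stage $i$ increases it by at most $|c_g|\le8c_g^2/\lambda_i$. So
$\|\xi\|_1\le64Bj$ at the end of stage $j$.

At that moment no atom is active. If $\xi_gc_g<0$, then either
$|c_g|\le\lambda_j/(128j)$ or $|\xi_g|<|c_g|\le\lambda_j/8$. Therefore
\[
\frac{e_j}2\le\ip rh-\sum_g\xi_gc_g
\le B\lambda_j+\frac{\lambda_j\|\xi\|_1}{128j}+\frac{K_j\lambda_j^2}{64}
\le\Big(1+\frac12+\frac3{16}\Big)B\lambda_j .
\]
This completes the induction. The bound on $W_J$ is the assertion of the
theorem.\hfill$\square$

\subsection{Proof of Theorem \ref{T4}}

We follow the complexity regularization argument of \cite{BCDD}. Let $M=1$, and
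let $\mathcal F$ be a class of functions bounded by $1$. By
\cite[Theorem 11.4]{GKKW}, for $\alpha,\beta>0$ the probability that some
$f\in\mathcal F$ satisfies
\[
\mathcal E(f)-\mathcal E(f_\rho)
\ge2\big(\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f_\rho)\big)
+\alpha+\beta
\]
is at most $14\,\mathcal N(\beta/40)\exp(-\alpha m/2568)$. Here $\mathcal N$ is
the largest empirical $L^1$ covering number of $\mathcal F$ on $m$ points.

For the truncations of an $N$-dimensional space and $\beta=1/m$, this covering
number is at most $(Cm)^{2(N+1)}$ \cite[Theorems 9.4 and 9.5]{GKKW}. Take a
union bound over $N$ and over the at most $n^N$ sets of $N$ atoms, and rescale
to general $M$. We obtain an absolute constant $\kappa$ such that, for each
$u\ge0$, with probability at least $1-e^{-u}$,
\begin{equation}\label{dev}
\mathcal E(\pi_Mf)-\mathcal E(f_\rho)
\le2\big(\mathcal E_{\mathbf z}(\pi_Mf)-\mathcal E_{\mathbf z}(f_\rho)\big)
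+\kappa M^2\,\frac{(N+1)\log(mn)+u}{m}
\end{equation}
for all $N\ge0$ and all combinations $f$ of $N$ atoms.

Both estimators use at most $K$ atoms, and both satisfy
\begin{equation}\label{pen}
\mathcal E_{\mathbf z}(f_{\mathbf z})+\lambda^2K
\le\mathcal E_{\mathbf z}(h)+C'\lambda\|h\|_\Lo+\lambda^2
\end{equation}
with $C'$ absolute. For the second estimator this is Theorem~\ref{T3}. For the
first, compare $K$ with $k=\lceil\sqrt{C_2}\,\|h\|_\Lo/\lambda\rceil$ and use
\eqref{oracle}. The case $h=0$ corresponds to $k=0$.

Truncation does not increase $\mathcal E_{\mathbf z}$. So \eqref{dev} and
\eqref{pen} give, with probability at least $1-e^{-u}$,
\[
\mathcal E(\pi_Mf_{\mathbf z})-\mathcal E(f_\rho)+\lambda^2K
\le2\big(\mathcal E_{\mathbf z}(h)-\mathcal E_{\mathbf z}(f_\rho)\big)
+2C'\lambda\|h\|_\Lo+(3+u)\lambda^2 .
\]
Integrate this tail bound over $u$, and use
$\mathbb E[\mathcal E_{\mathbf z}(h)-\mathcal E_{\mathbf z}(f_\rho)]
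=\|h-f_\rho\|_\rho^2$.\hfill$\square$

\end{document}
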